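# Instance-Wise Sample Complexity of PAC Statistical Model Checking of Mean Payoff in Discrete- and Continuous-Time MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking bounds the maximum mean payoff of an unknown Markov decision process (MDP) or continuous-time MDP by sampling it. We ask how many samples one particular system needs. The state space is unknown and may be countably infinite, rewards lie in $[0,1]$, a lower bound $p_{\min}$ on the transition probabilities is known, and the simulator can be started in any state. Suppose that some sound algorithm, possibly designed for this very system, proves an upper bound with $Q$ samples. We give a single sound algorithm that proves the same bound up to $\varepsilon$ with $\tilde O(b\,Q^{3/2})$ samples, for fixed $\varepsilon$, $p_{\min}$ and number of actions. Here $b$ is the length of a description of the system, which the algorithm is not given. A two-sided version holds when the rewards are bounded away from 1. Neither the exponent of $Q$ nor that of $b$ can be lowered. If the simulator can only resume from visited states, $\tilde O(b\,Q^2)$ samples suffice. These bounds concern samples, not running time.

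## 1 Introduction

*Markov decision processes* (MDP) model systems in which controlled choices alternate with random outcomes, and *continuous-time MDP* (CTMDP) add exponentially distributed delays [27]. Their long-run performance is measured by the *mean payoff*. When the model is a *blackbox* that can only be simulated, *statistical model checking* (SMC) computes bounds on the maximum mean payoff that are *probably approximately correct* (PAC).

Agarwal, Guha, Křetínský and Pazhamalai [3] gave an algorithm for this task that knows nothing about the state space and uses only a lower bound $p_{\min}$ on the transition probabilities. It samples on demand, and on one benchmark it explores a few hundred out of three million states. Such savings are the main reason to use SMC, and worst-case bounds in the number of states say nothing about them. One would like to know how many samples the system at hand requires, and whether one algorithm can come close to this number on every system.

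In this paper, we compare one algorithm with *all* sound algorithms, on each system separately. The competitor may have the system built in, together with its optimal strategies and the best places to sample. It only has to remain sound when it is run on another system. Our algorithm receives just a list of systems, for instance all programs of a modelling language ordered by length. It is sound whether or not the true system is on the list. If the true system is entry number $i$, the algorithm pays a factor $b=\log_2(2i)$, which for programs is essentially their length.

The difficulty is that there are exponentially many candidates, and the true one usually cannot be identified with few samples. A hypothesis can be discarded once we find a state where it is wrong. However, it may be far more expensive to verify than the true system while agreeing with it almost everywhere. We show that the *proof that a hypothesis is expensive* then tells us where it is wrong.

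*Our contribution* consists of the following results, all for rewards in $[0,1]$ and known $p_{\min}$.

- We characterise the least number $Q$ of samples that proves given bounds on a given system by a covering program, up to logarithms and a factor $|\mathsf{Act}|/p_{\min}$ (Sec. 3). The simulator can be started in any state.
- We give an anytime algorithm that, on every listed system, matches any upper bound provable with $Q$ samples up to $\varepsilon$. It uses $\tilde O\big(b\,|\mathsf{Act}|\,Q^{3/2}/(p_{\min}\varepsilon^{5/2})\big)$ samples (Sec. 4). If all rewards are at most $r_{\max}<1$, it also matches the width of any provable interval, up to $\varepsilon$ and a factor $1/(1-r_{\max})$. There is no further dependence on the number of states, the mixing time or the rates. If only visited states can be resumed, the exponent of $Q$ becomes 2.
- We show that the exponents of $Q$ and $b$ in the first bound are each optimal, and that the two-sided statement fails for $r_{\max}=1$ (Sec. 5).

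The algorithm is not computationally efficient. For expressive modelling languages this is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Related work.** SMC of unbounded properties from $p_{\min}$ was developed for Markov chains in [8], for reachability in [6,5], and for mean payoff in (CT)MDP in [3]. The works [22,19] improve the underlying statistics, and [18] studies which parts of a model can be left unexplored. Sparse sampling [17] is independent of the state space, but exponential in the horizon.

Programs like ours give instance-optimal rates asymptotically, for example as the error probability tends to zero [13,11,4]. The non-asymptotic theories [10,30] combine an online estimator with a minimax problem, as we do. They pay for a complexity measure of the whole model class, and so do certificate bounds in exact learning [15]. The algorithm of [23] learns with a resettable simulator under promises of realizability and bounded coverability [31]. Comparison with an algorithm tailored to the input is studied in query complexity [1,14]. To our knowledge, no earlier result competes polynomially with all sound algorithms at constant confidence on an unknown state space.

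We borrow several ideas. Alternating between learning a hypothesis and testing it is black box checking [26]. Our learner is the halving algorithm [20] with a metric median [24], and our tests spread their effort over scales by Levin's method (see [12]). Lemma 1 localises the robustness theorems of [28,7] by perturbing one row at a time, as in [25]. Theorem 3(b) adapts the sum-check protocol [21] and the query lower bound of [16,2].

## 2 Preliminaries

We fix a countable set $S$ of state names (say, all bit strings), an initial state $s_{\mathrm{init}}\in S$, a finite set $\mathsf{Act}$ of actions, and $p_{\min}>0$. The notation $\tilde O$ hides factors polylogarithmic in the parameters shown and in the inverse of the error probability.

**Definition 1 (System).** A *system* $M$ assigns to each $s\in S$ a *row* $M(s)$. The row consists of a non-empty set $\mathsf{Av}(s)\subseteq\mathsf{Act}$, a reward $r(s)\in[0,1]$ and, for each $a\in\mathsf{Av}(s)$, an exit rate $\lambda(s,a)>0$ and a distribution $\mathbb T(s,a)$ on $S$ whose non-zero entries are at least $p_{\min}$.

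This is a CTMDP. For MDP, all rates of all systems are fixed to 1. Our algorithms and their analysis apply to both settings. A system is *finite* if finitely many states are reachable from $s_{\mathrm{init}}$.

*Mean payoff.* The payoff of a run $s_0a_0s_1a_1\dots$ is
$$\liminf_{n\to\infty}\ \frac{\sum_{i<n}r(s_i)/\lambda(s_i,a_i)}{\sum_{i<n}1/\lambda(s_i,a_i)}.$$
We write $v^\sigma(M)$ for its expectation under strategy $\sigma$ from $s_{\mathrm{init}}$, and $v(M)=\sup_\sigma v^\sigma(M)$. In a finite system, $v(M)$ is the usual maximum long-run average reward, and a positional strategy attains it [27,9]. The event of visiting $s$ is $\Diamond s$.

*Sinks.* A *$c$-sink* is a state with reward $c$ and a single action, which is a self-loop of rate 1. The system $M[B\to c]$ arises by turning all states in $B$ into $c$-sinks. Its runs coincide with those of $M$ until they meet $B$. Hence
$$v(M[B\to0])\le v(M)\le v(M[B\to1]).$$
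If $F$ is finite, then $M[S\setminus F\to c]$ is a finite system.

**Definition 2 (Blackbox, cf. [3]).** An algorithm knows $s_{\mathrm{init}}$, $\mathsf{Act}$ and $p_{\min}$. A *query* $(s,a)$ returns $\mathsf{Av}(s)$ and $r(s)$. If $a\in\mathsf{Av}(s)$, it also returns a fresh sample of $\mathbb T(s,a)$ and, for CTMDP, an independent exponential delay of rate $\lambda(s,a)$. Under *visited-only access*, $s$ must be $s_{\mathrm{init}}$ or a successor returned earlier. Otherwise, $s$ is arbitrary.

We count queries and do not restrict the computation between them. Throughout, $I=[\alpha,\beta]$ is a proper subinterval of $[0,1]$.

**Definition 3 (Instance complexity).** An algorithm is *sound* if, on every system, it outputs an interval missing the value with probability at most $1/3$. It *certifies $I$ on $M$ with $Q$ queries* if, with probability at least $2/3$, it outputs a subinterval of $I$ within $Q$ queries to $M$. The least such $Q$ over all sound algorithms is $Q(M,I)$.

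*Distance of rows.* Two rows have distance 1 if they differ in their actions, their reward, or the support of some distribution. Otherwise, their distance is the largest absolute log-ratio of two corresponding probabilities or rates, capped at 1. This is a metric $d$. For systems $M,X$ and weights $w:S\to[0,\infty)$, let
$$d_s(M,X)=d(M(s),X(s)),\qquad D_w(M,X)=\sum_s w(s)\,d_s(M,X)^2 .$$
By the multiplicative Chernoff bounds for Bernoulli and exponential variables, $\tilde O(|\mathsf{Act}|/(p_{\min}\eta^2))$ queries at $s$ give an empirical row within distance $\eta\le1$ of $M(s)$. The failure probability enters only logarithmically. We call this *measuring $s$ within $\eta$*.

## 3 Overview of Our Approach

We first determine what an algorithm can do when it has guessed the system. This suggests a naïve solution, whose drawbacks lead to the actual one. The proofs for this section are in Appendix A.

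### 3.1 Naïve solution

**Definition 4 (Cover).** A *cover* of $(M,I)$ is a function $w:S\to[0,\infty)$ such that $D_w(M,X)\ge1$ for every system $X$ with $v(X)\notin I$. Its *weight* is $\sum_s w(s)$. The infimum of the weights of all covers is $\kappa(M,I)$.

Since $I$ is proper and distances are at most 1, we have $\kappa(M,I)\ge1$.

**Theorem 1.** *For every system $M$,*
$$\kappa(M,I)/16\ \le\ Q(M,I)\ \le\ \tilde O\big(|\mathsf{Act}|\,\kappa(M,I)/p_{\min}\big).$$
*The lower bound also holds for algorithms that are sound only on finite systems.*

One could therefore go through the list and run the algorithm of Theorem 1 for each candidate. This costs a factor exponential in $b$. The standard remedy is to merge the candidates into a hypothesis $H$ by a majority vote at each state. Every state at which $H$ is found to be wrong then halves the set of candidates. Three drawbacks remain.

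- *(Expensive hypotheses.)* The hypothesis $H$ may have no light cover although $M$ has one. There is then no cheap test to run, and hence no counterexample.
- *(Small errors.)* Errors in $H$ that are too small to be measured can add up along a run.
- *(Unbounded runs.)* A run may visit arbitrarily many states, and the robustness theorems of [28,7] degrade with the size of the whole system.

### 3.2 Improved solution

If $H$ has no light cover for an upper bound, duality provides a distribution over systems of high value that no small set of measurements separates from $H$. We test $H$ along the runs of *these* systems. If the test fails, we have a counterexample. If it passes, we can graft the same modifications onto $M$, which shows that $M$ has no light cover either.

To justify the grafting, we charge each perturbed state by the probability of visiting it at all.

**Lemma 1 (Local robustness).** *Let $F$ be finite, and let $G,G'$ be systems in which the states outside $F$ are identical sinks. Let $\sigma,\sigma'$ be positional strategies of $G,G'$ that agree wherever $d_s(G,G')<1$. Let $Y$ contain each $s\in F$ independently with probability $q_s=\min(1,2d_s(G,G'))$. Then*
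$$v^{\sigma'}(G')\ge\mathbb E_Y\,v^\sigma(G[Y\to0]),\qquad |v^{\sigma'}(G')-v^\sigma(G)|\le2\sum_{s\in F}\mathbb P^\sigma_G[\Diamond s]\,d_s(G,G').$$

The exponent $3/2$ arises as follows. A competitor with $Q$ queries cannot notice errors well below $Q^{-1/2}$, so we may ignore them too. Nor can it notice 1-sinks planted at random with density well below $1/Q$, so we may cut runs off after about $Q$ distinct states. If errors of size $\eta$ change the value, then by Lemma 1 at least about $1/\eta$ of these $Q$ states carry one. Finding such a state takes $Q\eta$ measurements of cost $\eta^{-2}$ each, which is $Q/\eta\le Q^{3/2}$ in total.

Lemma 1 also shows that covers can be much lighter than the state space is large.

**Corollary 1.** *Let $C$ be a finite set of states and $\Lambda=\sum_{s\in C}\sup_\sigma\mathbb P^\sigma_M[\Diamond s]$. Let $v_c=v(M[S\setminus C\to c])$. Then $M$ has a cover of weight $4\Lambda^2/\varepsilon^2$ for the interval $[v_0-\varepsilon,v_1+\varepsilon]\cap[0,1]$.*

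Here $v_0$ and $v_1$ are the bounds obtained by exploring $C$ completely. Always $\Lambda\le|C|$. In a Markov chain, $\Lambda$ is at most the expected number of distinct states on a run. For a controller with $k$ modes in a Markovian environment that it cannot influence, $\Lambda$ is at most $k$ times this number for the environment.

## 4 Algorithm for Discrete- and Continuous-Time MDP

Algorithm 1 works with a fixed budget $K$ and a finite set of candidates. We explain its components, state its guarantees, and then remove both parameters. The proofs are in Appendix B.

---

**Algorithm 1.** Mean-payoff bounds with budget $K$

**Input:** blackbox $M$, finite set $\mathcal V$ of systems, $K\ge1$, and $\varepsilon,\delta\in(0,1)$

1. $\gamma\gets\varepsilon/17$; $\ \rho\gets\gamma/K$; $\ R\gets\lceil\ln(1/\gamma)/\rho\rceil$; $\ \delta'\gets\delta/(2+2\log_2|\mathcal V|)$
2. **while** $\mathcal V\ne\emptyset$ **do**
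3. &emsp; $H\gets\mathsf{MEDIAN}(\mathcal V)$
4. &emsp; $F\gets$ the states reachable in $H$ within $R$ steps
5. &emsp; compute $g,w,u$ (upper bound) and $L,w'$ (lower bound)
6. &emsp; **if** $\mathsf{TEST}(H,\ Kw+Kw'+u)$ passes **then return** $[L,\ g+3\gamma]$
7. &emsp; remove from $\mathcal V$ the candidates refuted by the counterexample
8. **return** $[0,1]$

---

*Forming the hypothesis.* At a state $s$, the *radius* of a candidate $C\in\mathcal V$ is the least $t$ such that more than half of the candidates have their row within distance $t$ of $C(s)$. The system $\mathsf{MEDIAN}(\mathcal V)$ takes, at each $s$, the row of a candidate of least radius. The set $F$ is finite, since every row has finitely many successors.

*Computing the upper bound.* Let $Z$ contain each state of $F$ independently with probability $\rho$. For a system $G$ and a positional strategy $\sigma$, put
$$G\langle Z\rangle=G[Z\to1][S\setminus F\to0],\qquad\tilde v(G,\sigma)=\mathbb E_Z\,v^\sigma(G\langle Z\rangle).$$
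Let $w$ be a distribution on $F$ that attains
$$g=\min_w\ \sup_{(G,\sigma)}\ \big(\tilde v(G,\sigma)-K\,D_w(H,G)\big).\tag{1}$$

**Lemma 2.** *Every system $G$ satisfies $v(G)\le g+\gamma+K\,D_w(H,G)$.*

Equation (1) describes a zero-sum game with bounded payoffs in which the minimiser has the finite set $F$ of pure strategies. By the minimax theorem, there is a finitely supported distribution $\nu$ on pairs $(G,\sigma)$ with
$$\mathbb E_\nu\,\tilde v(G,\sigma)-K\max_{s\in F}\mathbb E_\nu\,d_s(H,G)^2\ \ge\ g-\gamma.\tag{2}$$
Draw $(G,\sigma)$ from $\nu$, draw $Z$, and run $G\langle Z\rangle$ under $\sigma$. For $s\in F$, let $u(s)$ be the probability that $s$ is visited and $s\notin Z$. Each newly visited state of $F$ belongs to $Z$ with probability $\rho$, and the run is then absorbed. Hence $\sum_su(s)\le1/\rho$.

*Computing the lower bound.* For a distribution $w'$ on $F$, let
$$L(w')=\inf\{v(G): D_{w'}(H,G)\le2\rho\}.$$
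Choose $w'$ such that $L=L(w')$ is within $\gamma$ of the supremum over all such distributions.

*Testing the hypothesis.* The weights $x=Kw+Kw'+u$ sum to at most $2K+1/\rho\le2/\rho$. Let $J=\lceil\frac12\log_2(1/\rho)\rceil$. For $j=1,\dots,J$, the procedure $\mathsf{TEST}(H,x)$ sets $\eta=2^{-j}/4$ and draws
$$n_j=\big\lceil4J\,2^{-j}\ln(1/\delta')/(\gamma\rho)\big\rceil$$
states independently, with probabilities proportional to $x$. It measures each of them within $\eta/2$, using fresh queries.

An empirical row $y$ at $s$ is a *counterexample* if $d(H(s),y)>3\eta$. It *refutes* the candidates $C$ with $d(C(s),y)>\eta$. The test stops at the first counterexample, and it passes if there is none.

Under visited-only access, the test first has to reach the drawn state. It follows a shortest path of $H$, and tries each action up to $\tilde O(1/p_{\min})$ times until the next state of the path appears. If that state does not appear, it measures the current state instead. The failure probabilities of all measurements and path steps in one test are set to sum to at most $\delta'$.

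*Statistical guarantees.* The *visible error* of the hypothesis at $s$ is
$$e_s=\begin{cases}d_s(H,M)&\text{if }d_s(H,M)>\sqrt\rho,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *A counterexample refutes at least half of $\mathcal V$. With probability at least $1-2\delta'$, a call of $\mathsf{TEST}$ has both of the following properties:*

1. *If it passes, then $\sum_sx(s)e_s\le\gamma$.*
2. *It refutes no candidate that is within distance $\sqrt\rho/16$ of $M$ at every state.*

**Lemma 4.** *Suppose that $\sum_sx(s)e_s\le\gamma$, and let $U=g+3\gamma$. Then $L\le v(M)\le U$. If $(M,[\alpha,\beta])$ has a cover of weight at most $K/4$, then $U\le\beta+\varepsilon$. If, in addition, all rewards of $M$ are at most $r_{\max}<1$, then $U-L\le(\beta-\alpha+\varepsilon)/(1-r_{\max})$.*

*Anytime algorithm.* Let $C_1,C_2,\dots$ be any finite or infinite list of systems. For all integers $k,l\ge1$, take a copy of Algorithm 1 with $K=2^k$, the first $2^{2^l}$ entries as candidates, and error probability $\delta/(k(k+1)l(l+1))$. Run the copies in increasing order of their a-priori query bounds. At any time, report the intersection $[L,U]$ of $[0,1]$ with all intervals returned so far.

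**Theorem 2.** *Given the list and $\varepsilon,\delta\in(0,1)$, the anytime algorithm has the following properties.*

1. *On every system, listed or not, with probability at least $1-\delta$ all reported intervals contain the value.*
2. *Let $M=C_i$ and $b=\log_2(2i)$. Let $\kappa=\kappa(M,[\alpha,\beta])$ be finite; recall that $\kappa\le16\,Q(M,[\alpha,\beta])$. With probability at least $1-\delta$, after*
$$\tilde O\!\left(\frac{b\,|\mathsf{Act}|\,\kappa^{3/2}}{p_{\min}\,\varepsilon^{5/2}}\right)$$
*queries we have $U\le\beta+\varepsilon$. If all rewards of $M$ are at most $r_{\max}<1$, then also*
$$U-L\le\frac{\beta-\alpha+\varepsilon}{1-r_{\max}}.$$
3. *Under visited-only access, the same holds with $\tilde O\big(b\,|\mathsf{Act}|\,\kappa^2/(p_{\min}\varepsilon^3)\big)$ queries.*

*Instead of $M=C_i$, it suffices that $d_s(M,C_i)\le\sqrt{\varepsilon/\kappa}/300$ for all $s$.*

The algorithm is not told $i$, $\alpha$, $\beta$, $\kappa$ or $r_{\max}$. By the last sentence of the theorem, a description needs to give probabilities and rates only approximately. If the known bound on the rewards is loose by a factor of 2, then $r_{\max}=1/2$ after scaling.

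## 5 Lower Bounds

For a finite family $\mathcal F$ of systems, let $T(\mathcal F,I)$ be the least number of queries with which a *single* sound algorithm certifies $I$ on every member. This algorithm may know $\mathcal F$. The proofs are in Appendix C.

**Theorem 3.** *There are arbitrarily large families $\mathcal F$ of finite discrete-time systems of each of the following kinds. The bounds on $Q$ hold for all $M\in\mathcal F$.*

*(a) Markov chains with $p_{\min}=1/4$ and $|\mathcal F|=n$, such that*
$$Q(M,[0,\tfrac14])=\tilde O(n^2)\quad\text{and}\quad T(\mathcal F,[0,\tfrac34])\ge n^3/(64\ln^2n).$$

*(b) For any fixed $\zeta>0$, MDP for which $Q(M,[0,\frac14])$, $|\mathsf{Act}|$ and $1/p_{\min}$ are polylogarithmic in $b=\log_2|\mathcal F|$, while $T(\mathcal F,[0,\frac34])\ge b^{1-\zeta}$.*

*(c) MDP with two actions, $p_{\min}=1/2$, maximum reward 1 and $|\mathcal F|=2^n$, such that $Q(M,[1,1])=\tilde O(n)$ and $T(\mathcal F,[\frac12,1])\ge2^n/16$.*

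Take $\mathcal F$ as the list in Theorem 2. Part (a) shows that the exponent $3/2$ is optimal, even without non-determinism. Part (b) shows that the exponent of $b$ is optimal. Part (c) shows that the two-sided guarantee needs $r_{\max}<1$.

*Remark.* Let the list consist of the programs of a language that can evaluate arithmetic formulas modulo a prime. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm achieves the guarantees of Theorem 2 in *time* polynomial in $b$, $\kappa$, $|\mathsf{Act}|$ and $1/p_{\min}$, even for constant $\varepsilon$ and $\delta$.

## 6 Conclusion

We determined how much it helps to know a system before proving an upper bound on its mean payoff by sampling. For fixed slack, $p_{\min}$ and number of actions, and a simulator that can start in any state, not knowing the system costs at most the power $3/2$ and a factor of its description length, up to logarithms. Both exponents are optimal. The guarantee extends to two-sided bounds when the rewards stay away from their known maximum.

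Under visited-only access, our results place the optimal exponent between $3/2$ and 2, and its value remains open. It would also be useful to find modelling languages for which the median and the game (1) can be computed efficiently.

## References

1. Aaronson, S.: Quantum certificate complexity. J. Comput. Syst. Sci. (2008)
2. Aaronson, S., Wigderson, A.: Algebrization: a new barrier in complexity theory. ACM Trans. Comput. Theory (2009)
3. Agarwal, C., Guha, S., Křetínský, J., Pazhamalai, M.: PAC statistical model checking of mean payoff in discrete- and continuous-time MDP. CAV (2022), arXiv:2206.01465
4. Ariu, K., Wang, P.-A., Proutiere, A., Abe, K.: Policy testing in Markov decision processes. arXiv:2505.15342
5. Ashok, P., Křetínský, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. CAV (2019)
6. Brázdil, T., et al.: Verification of Markov decision processes using learning algorithms. ATVA (2014)
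7. Chatterjee, K.: Robustness of structurally equivalent concurrent parity games. FoSSaCS (2012)
8. Daca, P., Henzinger, T.A., Křetínský, J., Petrov, T.: Faster statistical model checking for unbounded temporal properties. TACAS (2016)
9. de Alfaro, L.: Formal Verification of Probabilistic Systems. PhD thesis, Stanford (1997)
10. Foster, D.J., Kakade, S.M., Qian, J., Rakhlin, A.: The statistical complexity of interactive decision making. arXiv:2112.13487
11. Garivier, A., Kaufmann, E.: Optimal best arm identification with fixed confidence. COLT (2016)
12. Goldreich, O.: Introduction to Property Testing. Cambridge University Press (2017)
13. Graves, T.L., Lai, T.L.: Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim. (1997)
14. Grossman, T., Komargodski, I., Naor, M.: Instance complexity and unlabeled certificates in the decision tree model. ITCS (2020)
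15. Hegedüs, T.: Generalized teaching dimensions and the query complexity of learning. COLT (1995)
16. Juma, A., Kabanets, V., Rackoff, C., Shpilka, A.: The black-box query complexity of polynomial summation. Comput. Complex. (2009)
17. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. (2002)
18. Křetínský, J., Meggendorfer, T.: Of cores: a partial-exploration framework for Markov decision processes. Log. Methods Comput. Sci. (2020)
19. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797
20. Littlestone, N.: Learning quickly when irrelevant attributes abound. Mach. Learn. (1988)
21. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM (1992)
22. Meggendorfer, T., Weininger, M., Wienhöft, P.: What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424
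23. Mhammedi, Z., Foster, D.J., Rakhlin, A.: The power of resets in online reinforcement learning. arXiv:2404.15417
24. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
25. O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. (1993)
26. Peled, D., Vardi, M.Y., Yannakakis, M.: Black box checking. FORTE (1999)
27. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
28. Solan, E.: Continuity of the value of competitive Markov decision processes. J. Theor. Probab. (2003)
29. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. (1984)
30. Wagenmaker, A., Foster, D.J.: Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT (2023)
31. Xie, T., Foster, D.J., Bai, Y., Jiang, N., Kakade, S.M.: The role of coverage in online reinforcement learning. ICLR (2023)

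# Appendix

## A Proofs of Section 3

We start with a standard change of measure.

**Lemma 5.** *Fix an algorithm, and an event $E$ determined by its random choices and its first $Q$ queries and answers. Let $N(s)$ be the expected number of these queries made at $s$ when the system is $M$. If $|\mathbb P_M[E]-\mathbb P_X[E]|\ge1/3$, then $D_N(M,X)\ge1/16$.*

*Proof.* Complementing $E$ if necessary, assume $\mathbb P_M[E]-\mathbb P_X[E]\ge1/3$. Let $z=D_N(M,X)$ and $B=\{s:d_s(M,X)=1\}$. Let $X'$ equal $M$ on $B$ and $X$ elsewhere. Let $E'$ be the event that $E$ holds and none of the first $Q$ queries is in $B$. Then
$$\mathbb P_M[E']\ge\mathbb P_M[E]-z,\qquad\mathbb P_{X'}[E']=\mathbb P_X[E']\le\mathbb P_X[E].$$

Consider a query at a state where the rows have distance $d<1$. The log-likelihood ratio of the successor lies in $[-d,d]$, so the Kullback–Leibler divergence is at most $d^2/2$ by Hoeffding's lemma. The divergence of the delay is $e^t-1-t\le t^2$ for some $t$ with $|t|\le d$.

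By the chain rule, the executions on $M$ and $X'$ have divergence at most $2z$. Pinsker's inequality gives $\mathbb P_M[E']-\mathbb P_{X'}[E']\le\sqrt z$. Hence $z+\sqrt z\ge1/3$, which forces $z\ge1/16$. ∎

**Proof of Theorem 1.** *Lower bound.* Let a sound algorithm certify $I$ on $M$ with $Q$ queries. Let $E$ be the event that it outputs a subinterval of $I$ within $Q$ queries. If $v(X)\notin I$, then $\mathbb P_X[E]\le1/3$. By Lemma 5, $16N$ is a cover, and its weight is at most $16Q$.

Soundness on finite systems already implies $\mathbb P_X[E]\le1/3$. Take $c=1$ if $v(X)>\beta$, and $c=0$ if $v(X)<\alpha$. For finite $C$, the finite system $X[S\setminus C\to c]$ has its value outside $I$. So the probability on $X$ that $E$ holds with all queries in $C$ is at most $1/3$. Now let $C$ increase to $S$.

*Upper bound.* Take a cover $w$ of weight $W\le2\kappa(M,I)$, and let $J$ be least with $4^J\ge2W$. On an unknown system $X$, and for $j=1,\dots,J$, draw $\lceil16JW4^{-j}\rceil$ states from $w/W$ and measure each within $2^{-j}/2$. Let the failure probabilities of the measurements sum to at most $1/6$. Output $I$ if every empirical row is within the respective $2^{-j}/2$ of the row of $M$, and $[0,1]$ otherwise.

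This takes $\tilde O(|\mathsf{Act}|W/p_{\min})$ queries. On $M$ it outputs $I$ with probability at least $5/6$.

For soundness, suppose $v(X)\notin I$ and put $B_j=\{s:d_s(M,X)>2^{-j}\}$. States outside $B_J$ contribute at most $1/2$ to $D_w(M,X)\ge1$. Hence $\sum_j4\cdot4^{-j}w(B_j)\ge1/2$, and $w(B_j)\ge4^j/(8J)$ for some $j$. The draws at this scale miss $B_j$ with probability at most $e^{-2}<1/6$. An accurate measurement in $B_j$ at this scale leads to the output $[0,1]$. ∎

**Proof of Lemma 1.** Fix the strategies, so that each row has one action. Every mixture of rows of $G$, rows of $G'$ and 0-sinks is then a finite Markov chain.

Take such a chain and a state $s\in F$. Its value is $c+\pi z$, where $c$ is the contribution of the runs that avoid $s$, $\pi$ is the probability of visiting $s$, and $z$ is the expected payoff from $s$. Only $z$ depends on the row at $s$. Write $z$ and $z'$ for its values with the rows of $G$ and of $G'$. We claim that $z'\ge(1-q_s)z$.

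This is trivial if $d=d_s(G,G')\ge1/2$. Otherwise, the two rows have the same reward and support, so $s$ is transient for both or recurrent for both. Let $\mathbb T(t)$ and $\lambda$ denote the probabilities and the rate at $s$.

If $s$ is transient, then
$$z=\frac{\sum_t\mathbb T(t)A_t}{\sum_t\mathbb T(t)B_t}.$$
Here $B_t$ is the probability of never visiting $s$ from $t$, and $A_t$ is the contribution of these runs to the expected payoff from $t$.

If $s$ is recurrent, the renewal-reward theorem gives
$$z=\frac{r(s)/\lambda+\sum_t\mathbb T(t)A_t}{1/\lambda+\sum_t\mathbb T(t)B_t}.$$
Here $A_t$ and $B_t$ are the expected reward and time accumulated from $t$ until $s$ is reached.

In both cases $A_s=B_s=0$, and all $A_t,B_t$ are non-negative and independent of the row at $s$. Changing the row multiplies each term by a factor in $[e^{-d},e^d]$. Thus $z'\ge e^{-2d}z\ge(1-2d)z$, as claimed.

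Consequently, the expected value does not increase if we replace the row of $G'$ at $s$ by a 0-sink with probability $q_s$, and by the row of $G$ otherwise. Starting from $G'$ and doing this for each $s\in F$ in turn proves the first inequality.

Next, $v^\sigma(G[Y\to0])\ge v^\sigma(G)-\sum_{s\in Y}\mathbb P^\sigma_G[\Diamond s]$. Taking expectations gives
$$v^{\sigma'}(G')\ge v^\sigma(G)-2\sum_{s\in F}\mathbb P^\sigma_G[\Diamond s]\,d_s(G,G').$$
For the other direction, replace every reward $r$ by $1-r$. This preserves distances. It turns each value $v$ into $1-v$, because the averages converge almost surely in a finite chain. ∎

**Proof of Corollary 1.** For $s\in C$, let $\pi(s)=\sup_\sigma\mathbb P^\sigma_M[\Diamond s]$ and $w(s)=4\Lambda\pi(s)/\varepsilon^2$. Let $w$ be zero elsewhere. If $D_w(M,X)<1$, the Cauchy–Schwarz inequality gives $\sum_{s\in C}\pi(s)d_s(M,X)\le\varepsilon/2$.

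Apply Lemma 1 to $G=M[S\setminus C\to c]$ and $G'=X[S\setminus C\to c]$. Each positional strategy of one has a matching strategy in the other, so their values differ by at most $\varepsilon$. Taking $c=0$ and $c=1$ yields $v_0-\varepsilon\le v(X)\le v_1+\varepsilon$. ∎

## B Proofs of Section 4

**Proof of Lemma 2.** Let $G_1$ arise from $G$ by turning every state with $d_s(H,G)=1$ into a 1-sink. Then $D_w(H,G_1)\le D_w(H,G)$. Let $\sigma$ be an optimal positional strategy of the finite system $G_2=G_1[S\setminus F\to1]$, extended arbitrarily to $G_1$. We have $v(G)\le v^\sigma(G_2)$.

Couple the runs of $G_2$ and $G_1\langle Z\rangle$. The first has the larger payoff only if it leaves $F$ without meeting $Z$. Every transition of $G_1$ is a transition of $H$ or a self-loop. So a run that leaves $F$ has visited more than $R$ distinct states of $F$. These all avoid $Z$ with probability at most $(1-\rho)^R\le\gamma$.

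Therefore $v(G)\le\tilde v(G_1,\sigma)+\gamma$, and (1) gives the claim. ∎

**Proof of Lemma 3.** Suppose that more than half of the candidates have their row at $s$ within $\eta$ of $y$. Each of them has radius at most $2\eta$. So more than half of the candidates have their row within $2\eta$ of $H(s)$. The two majorities intersect, whence $d(H(s),y)\le3\eta$. Thus a counterexample refutes at least half of the candidates.

With probability at least $1-\delta'$, all measurements are accurate and every attempted path step that exists in $M$ succeeds. Assume this from now on.

For property 1, let $B_j=\{s:d_s(H,M)>2^{-j}\}$. Measuring a state of $B_j$ at scale $j$ gives a counterexample, because $4\eta-\eta/2>3\eta$. If a path step fails, the current state has $d_s(H,M)=1$ and gives a counterexample as well.

Since $2^{-J}\le\sqrt\rho$, we have $\sum_sx(s)e_s\le\sum_j2\cdot2^{-j}x(B_j)$. If the left side exceeds $\gamma$, then $x(B_j)>\gamma2^j/(2J)$ for some $j$. A draw then lands in $B_j$ with probability at least $\gamma\rho2^j/(4J)$. All $n_j$ draws miss it with probability at most $\delta'$.

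For property 2, note that $\eta/2\ge2^{-J}/8\ge\sqrt\rho/16$ at every scale. A candidate within $\sqrt\rho/16$ of $M$ is therefore within $\eta$ of every empirical row. ∎

**Proof of Lemma 4.** The assumption gives
$$\sum_sw(s)e_s\le\rho,\qquad\sum_sw'(s)e_s\le\rho,\qquad\sum_su(s)e_s\le\gamma.\tag{3}$$

*Correctness.* Since $d_s(H,M)^2\le e_s+\rho$, both $D_w(H,M)$ and $D_{w'}(H,M)$ are at most $2\rho$. Lemma 2 gives $v(M)\le g+3\gamma=U$. The definition of $L$ gives $L\le v(M)$.

*Grafting.* For a system $G$, define
$$\hat G(s)=\begin{cases}G(s)&\text{if }s\in F\text{ and }e_s\le d_s(H,G),\\M(s)&\text{otherwise.}\end{cases}$$
Let $s\in F$. In the first case, $d_s(H,M)\le\max(d_s(H,G),\sqrt\rho)$. In the second, $d_s(H,M)=e_s>d_s(H,G)$. In both cases, the triangle inequality gives
$$d_s(M,\hat G)^2\le4d_s(H,G)^2+4\rho,\qquad d_s(G,\hat G)\le2e_s,\qquad d_s(H,\hat G)^2\le d_s(H,G)^2+e_s.\tag{4}$$
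Outside $F$, the systems $\hat G$ and $M$ agree.

*The upper bound.* Let $w^*$ be a cover of $(M,[\alpha,\beta])$ of weight at most $K/4$. Every system $X$ satisfies $v(X)\le\beta+D_{w^*}(M,X)$, because $v(X)>\beta$ implies $D_{w^*}(M,X)\ge1$.

Take $(G,\sigma)$ in the support of $\nu$. Let $\hat\sigma$ be a positional strategy of $\hat G$ that agrees with $\sigma$ wherever $d_s(G,\hat G)<1$. By (4),
$$\tilde v(\hat G,\hat\sigma)\le\mathbb E_Z\,v(\hat G[Z\to1])\le\beta+\sum_{s\in F}w^*(s)\big(4d_s(H,G)^2+4\rho+\rho\big).$$

Apply Lemma 1 to $G\langle Z\rangle$ and $\hat G\langle Z\rangle$, which agree on $Z$ and outside $F$. Averaging over $Z$ and $\nu$, and using (4) and (3), we get
$$\mathbb E_\nu\,\tilde v(G,\sigma)\le\mathbb E_\nu\,\tilde v(\hat G,\hat\sigma)+4\sum_su(s)e_s\le\beta+K\max_{s\in F}\mathbb E_\nu\,d_s(H,G)^2+\tfrac54\gamma+4\gamma.$$
With (2), this gives $g\le\beta+7\gamma$. Hence $U\le\beta+10\gamma\le\beta+\varepsilon$.

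*The width.* Choose a distribution $w''$ on $F$ with $w''\ge w/2+2w^*/K$ on $F$. Let $G$ be any system with $D_{w''}(H,G)\le2\rho$. Then
$$K\,D_w(H,G)\le4\gamma,\qquad\sum_{s\in F}w^*(s)\,d_s(H,G)^2\le\gamma.\tag{5}$$
We bound $v(G)$ from below. We may assume that every state with $d_s(H,G)=1$ is a 0-sink of $G$, since this change increases neither the value nor any distance from $H$.

All rewards of $\hat G$ are then at most $r_{\max}$. Indeed, suppose that $\hat G(s)$ is taken from $G$ and is not a 0-sink. Then $e_s\le d_s(H,G)<1$, so $G$, $H$ and $M$ have the same reward at $s$.

By (4) and (5), $D_{w^*}(M,\hat G)\le4\gamma+K\rho=5\gamma<1$. Since $w^*$ is a cover, $v(\hat G)\ge\alpha$.

Let $\sigma$ be an optimal positional strategy of $\hat G[S\setminus F\to r_{\max}]$. Let $Y$ contain each $s\in F$ independently with probability $\min(1,2d_s(G,\hat G))$, which is at most $4e_s$. For $c\in[0,1]$, put
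$$A(c)=\mathbb E_Y\,v^\sigma\big(\hat G[Y\cup(S\setminus F)\to c]\big).$$
The function $A$ is affine, and we can bound it at three points.

- We have $A(r_{\max})\ge v(\hat G)\ge\alpha$, since no run of $\hat G$ has payoff above $r_{\max}$.
- We have $A(0)\le v(G[S\setminus F\to0])\le v(G)$. This is the first inequality of Lemma 1, applied to $\hat G[S\setminus F\to0]$ and $G[S\setminus F\to0]$ in this order.
- By Lemma 2, (4), (5) and (3), and because $w$ is supported on $F$,
$$A(1)\le g+\gamma+K\sum_sw(s)\big(d_s(H,G)^2+e_s+4e_s\big)\le g+10\gamma.$$

Hence $\alpha\le(1-r_{\max})\,v(G)+r_{\max}(g+10\gamma)$. Rearranging and using $g\le\beta+7\gamma$,
$$g+10\gamma-v(G)\le\frac{g+10\gamma-\alpha}{1-r_{\max}}\le\frac{\beta-\alpha+17\gamma}{1-r_{\max}}.$$
Since $G$ was arbitrary, this holds with $L(w'')$ in place of $v(G)$. Finally, $L\ge L(w'')-\gamma$, so $U-L\le g+4\gamma-L(w'')$. The claim follows because $17\gamma=\varepsilon$. ∎

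**Proof of Theorem 2.** Consider one copy of Algorithm 1. By Lemma 3, it calls $\mathsf{TEST}$ at most $1+\log_2|\mathcal V|$ times. Except with the error probability of that copy, all calls have both properties of Lemma 3. In that case, the returned interval contains $v(M)$ by Lemma 4. The error probabilities of the copies sum to $\delta$, which proves part 1.

The measurements of one test take
$$\sum_{j\le J}n_j\cdot\tilde O\!\left(\frac{|\mathsf{Act}|\,4^j}{p_{\min}}\right)=\tilde O\!\left(\frac{|\mathsf{Act}|\,2^J}{p_{\min}\gamma\rho}\right)=\tilde O\!\left(\frac{|\mathsf{Act}|\,K^{3/2}}{p_{\min}\gamma^{5/2}}\right)$$
queries. Under visited-only access, following the paths adds
$$\sum_{j\le J}n_j\cdot\tilde O(R/p_{\min})=\tilde O\big(K^2/(p_{\min}\gamma^3)\big).$$

Now take the copy with $8\kappa\le K<16\kappa$ and the least $l\ge1$ with $2^l\ge\log_2i$. It has $C_i$ as a candidate and makes $O(b)$ tests. There is a cover of weight at most $2\kappa\le K/4$. Moreover, $\rho>\varepsilon/(272\kappa)$, so $\sqrt{\varepsilon/\kappa}/300\le\sqrt\rho/16$.

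Outside the error event, $C_i$ is therefore never refuted, and so some test passes. By Lemma 4, the interval returned has the stated properties. Intersecting it with other intervals preserves them.

The a-priori query bound of copy $(k,l)$ is at least $\max(2^k,2^l)$. Hence at most $\log_2^2T$ copies have a bound of at most $T$, and the copies run earlier cost only a polylogarithmic factor. This proves parts 2 and 3. ∎

## C Proofs of Section 5

In all constructions, unused state names are 0-sinks and unspecified rewards are 0.

**Proof of Theorem 3(a).** Let $n\ge5$. A *gadget* is a random walk on $\{-n+1,\dots,n-1\}$ that is entered at 0. Put $n$ gadgets in series. Stepping to $-n$ leads to a 0-sink. Stepping to $n$ enters the next gadget, or a 1-sink after the last gadget.

Let $\xi=(2\ln n)/n$. In the chain $M_0$, the odds of stepping up are $e^\xi$ everywhere. The chain $M_i$ differs from $M_0$ in having odds $e^{-\xi}$ in gadget $i$. Let $\mathcal F=\{M_1,\dots,M_n\}$. By the gambler's ruin formula, the two kinds of gadget are passed with probabilities $1/(1+n^{-2})$ and $1/(1+n^2)$. In particular, $v(M_0)\ge1-1/n>3/4$.

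For $M_i$, put weight $800n$ on the states of gadget $i$ and weight 1 on all other reachable states. Suppose $D_w(M_i,X)<1$. Then $X$ has the same reachable graph and rewards as $M_i$. By the Cauchy–Schwarz inequality, the distances within gadget $i$ sum to at most $1/20$.

Lemma 1, applied to this gadget alone, shows that $X$ passes it with probability at most $1/(1+n^2)+1/10\le1/4$. So $v(X)\le1/4$, and $w$ is a cover of weight $O(n^2)$. Theorem 1 gives the bound on $Q$.

Now let a sound algorithm certify $[0,3/4]$ on every $M_i$ with $T$ queries. On $M_0$, it gives such an output with probability at most $1/3$. On $M_0$, some gadget $i$ receives at most $T/n$ of the first $T$ queries in expectation. The chains $M_0$ and $M_i$ differ only there, by distance $\xi$. Lemma 5 gives $\xi^2T/n\ge1/16$, which is the claimed bound. ∎

**Proof of Theorem 3(b).** *Construction.* Fix $h\ge2$ with $h>(2h-1)^{1-\zeta}$, and let $\Delta=2h-2$. For large $n$, take a prime $q$ with $8\Delta n\le q\le16\Delta n$, and let $A=\{0,\dots,h-1\}\subseteq\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ in $n$ variables with degree at most $\Delta$ in each. For $f\in\mathcal P$ and $x\in\mathbb F_q^i$, let
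$$f^+(x)=\sum_{z\in A^{n-i}}f(x,z),$$
and write $\Sigma f$ for the sum of $f$ over all of $A^n$.

The MDP $M_f$ has states $(x,y)$ with $x\in\mathbb F_q^i$, $0\le i\le n$ and $y\in\mathbb F_q$. It starts with empty $x$ and $y=0$.

For $i<n$, the actions at $(x,y)$ are the univariate polynomials $\phi$ of degree at most $\Delta$ with $\sum_{z\in A}\phi(z)=y$. Action $\phi$ leads to $(xz,\phi(z))$ for a uniformly random $z\in\mathbb F_q$. For $i=n$, the state $(x,y)$ is a 1-sink if $y=f(x)$, and a 0-sink otherwise. Thus $|\mathsf{Act}|=q^{\Delta+1}$, and we set $p_{\min}=1/q$.

Call $(x,y)$ *true* if $y=f^+(x)$. From a true state, the action $z\mapsto f^+(xz)$ leads only to true states. At any other state, every available action differs from this polynomial, so it leads to a true state with probability at most $\Delta/q$. Hence $v(M_f)=1$ if $\Sigma f=0$, and $v(M_f)\le\Delta n/q\le1/8$ otherwise.

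Let $\mathcal F=\{M_f:\Sigma f=1\}$. Then $b=((2h-1)^n-1)\log_2q$.

*A light cover.* Suppose $\Sigma f\ne0$. Under every strategy, $(x,y)$ is visited with probability at most $\pi(x,y)=q^{-|x|}$. Since $p_{\min}=1/q$, a row at distance less than 1 from a row of $M_f$ equals that row. If $X$ differs from $M_f$ exactly on $B$, then
$$v(X)\le v(M_f[B\to1])\le1/8+\pi(B).$$
So $8\pi$ is a cover for $[0,1/4]$, of weight $8q(n+1)$. By Theorem 1, $Q(M_f,[0,1/4])$ is polynomial in $n$, as are $|\mathsf{Act}|$ and $1/p_{\min}$. All three are therefore polylogarithmic in $b$.

*The lower bound.* Let $P\subseteq\mathbb F_q^n$ have fewer than $h^n$ points. By counting dimensions, some non-zero polynomial $m$ of degree less than $h$ in each variable vanishes on $P$. It is non-zero at some $z\in A^n$. Multiply $m$ by the polynomial of degree less than $h$ in each variable that equals $1/m(z)$ at $z$ and 0 elsewhere on $A^n$. The product $f_P\in\mathcal P$ vanishes on $P$ and has $\Sigma f_P=1$.

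Fix the random choices of an algorithm and a transcript of fewer than $h^n$ queries. The likelihood of the transcript on $M_f$ depends on $f$ only through its values on such a set $P$. The map $f\mapsto f+f_P$ preserves these values, and it is a bijection from $\{\Sigma f=0\}$ to $\{\Sigma f=1\}$. So the transcripts have the same distribution for a uniformly random $f$ from either set.

An algorithm that certifies $[0,3/4]$ on all of $\mathcal F$ with fewer than $h^n$ queries therefore also does so on some $M_f$ of value 1, and is not sound. Finally, $h^n\ge b^{1-\zeta}$ for large $n$. ∎

**Proof of Theorem 3(c).** Let $M_0$ be a complete binary tree of depth $n$, with a deterministic action for each child and 0-sinks as leaves. Let $\mathcal F$ consist of the $2^n$ systems obtained by turning one leaf into a 1-sink. Weight 1 on each state of the path to this leaf is a cover for $[1,1]$, so Theorem 1 gives $Q=\tilde O(n)$.

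Let a sound algorithm certify $[1/2,1]$ on all of $\mathcal F$ with $T$ queries. On $M_0$, which has value 0, some leaf receives at most $T/2^n$ of the first $T$ queries in expectation. Lemma 5 gives $T/2^n\ge1/16$. ∎

**Proof of the Remark.** Satisfiability is NP-hard for 3-CNF formulas in which each variable occurs at most four times [29]. Given such a formula with $n$ variables, let $f$ be the product of its arithmetised clauses. Build $M_f$ as in part (b), with $A=\{0,1\}$, $\Delta=4$ and a prime $q\ge32n$ of polynomial size. This system has a program of polynomial length and can be simulated in polynomial time. Moreover, $\Sigma f$ is the number of satisfying assignments modulo $q$.

If $\Sigma f=0$, the value is 1. Otherwise, $\kappa(M_f,[0,1/4])\le8q(n+1)$. An algorithm as in the Remark, run with $\varepsilon=1/4$, distinguishes these two cases with bounded error in polynomial time. The number of satisfying assignments is at most $2^n$, so it is zero exactly if it is divisible by each of the first $n$ primes above $32n$. Testing these primes, with the error reduced by repetition, decides satisfiability in $\mathsf{BPP}$. ∎
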